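# Conservative Software Reliability Assessments Using a Single Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Conservative Bayesian inference reports the worst posterior predictive probability over a collection of priors, and the prior that gives this value changes as evidence accumulates. We ask whether one ordinary prior, fixed before testing, can give the same answers. For failure-free operation and beliefs about $n\geqslant2$ intervals, we prove that such a prior exists if, and only if, $n=2$. It is unique, it comes from an infinitely divisible law, and it gives probability zero to the interval in which the software is most reliable. For an arbitrary collection of priors, we construct one prior that is conservative after every run of successes and overstates the worst-case probability of failure on the next demand by a factor of at most 4. No factor below 2 works for all collections.

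## 1 Introduction

An assessor of safety-critical software can seldom defend a complete prior distribution for its probability of failure on demand (*pfd*). In *conservative Bayesian inference* (CBI), the assessor defends a few prior probabilities and reports the least favorable conclusion that they allow (see Bishop et al. 2011, Strigini and Povyakalo 2013). This gives up a convenience of ordinary inference. There is no single distribution to update and carry forward, because each new observation calls for a different worst-case prior.

That does not settle whether the *reported numbers* could come from a single distribution, perhaps one quite unlike the assessor's beliefs. Suppose a regulator sees only the sequence of conservative claims made as testing proceeds. *Could an ordinary Bayesian have made the same claims? If not, how close can a Bayesian come while remaining at least as cautious?*

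To formalize this, let demands fail independently with unknown *pfd* $X$. After $k$ successes and $r$ failures, a prior $P$ gives the next $m$ demands probability $\phi_P$ of all succeeding, and a collection $\mathcal C$ of priors gives the conservative value $\phi^*$:

$$
\phi_P(m,k,r)=\frac{\mathbb E_P[X^r(1-X)^{k+m}]}{\mathbb E_P[X^r(1-X)^{k}]},\qquad \phi^*(m,k,r)=\inf_{P\in\mathcal C}\phi_P(m,k,r).\tag{1}
$$

Only priors with positive denominators are considered. Our main example is that of Salako and Muhammad (2025). Take $n\geqslant2$, points $0=y_0<y_1<\dots<y_n=1$, intervals $I_1=[0,y_1]$ and $I_i=(y_{i-1},y_i]$, and positive numbers $p_i$ that sum to 1. By *interval beliefs* we mean the collection

$$
\mathcal C=\{P:\ P(I_i)=p_i\text{ for }i=1,\dots,n\},\tag{2}
$$

whose members are called *feasible*. When $r=0$ we also allow $y_1=0$, so that $p_1$ is the probability that the software is fault-free.

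Computing $\phi^*$ for given evidence is a well-understood problem of robust Bayesian inference (see Berger 1990, Moreno and Cano 1991). Strigini and Povyakalo (2013) solve the case $n=2$, $y_1=0$. Salako and Muhammad (2025) solve (1)–(2) in general, and stress that whether a prior is conservative depends on the observations and on the claim. Salako and Muhammad (2026) extend the solution to much wider constraints, and prove convergence to ordinary inference as the beliefs are refined. These works find an extremal prior for each body of evidence separately. The nearest precedent we know for our question is the imprecise Beta model (see Walley 1996), where the lower predictions come from one improper limit of the collection's own members. Interval beliefs have no such common extreme member.

This paper: **i)** determines exactly which interval beliefs can be replaced by one prior during failure-free operation, and identifies that prior; **ii)** shows that every collection can be replaced by one prior at a bounded cost; **iii)** shows that, for interval beliefs, no replacement stays conservative for all numbers of failures. Section 2 states these results, and Section 3 considers their meaning, use and limits.

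## 2 Results

Proposition 1 describes the sequences of claims that collections of priors can produce. Given numbers $\phi_0,\phi_1,\ldots\in(0,1)$, put

$$
S_j=\prod_{i<j}\phi_i,\qquad f_j=S_j-S_{j+1}.\tag{3}
$$

**Proposition 1.** *Fix $m\geqslant1$. There is a collection of priors with $\phi^*(m,jm,0)=\phi_j$ for all $j\geqslant0$ if, and only if, $f$ is log-convex; that is, $f_j^2\leqslant f_{j-1}f_{j+1}$ for $j\geqslant1$. Log-convexity is also necessary when $\phi_j=\phi^*(m,jm,r)$ for a fixed $r\geqslant1$.*

*Proof.* In Appendix A of the Supplementary Material. ∎

A single prior must satisfy the much stronger condition that $S_j$ is the moment sequence of a distribution on $[0,1]$. Taking infima does not preserve this condition in general, but it does for two intervals. For the beliefs (2), let $c=p_2/p_1$. Define $w$, and $\psi(s)$ for $s>0$, as the unique positive solutions of

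$$
we^{w}=\frac ce,\qquad e^{s\psi}(e^{\psi}-1)=c\,\frac{s^s}{(s+1)^{s+1}}.\tag{4}
$$

**Theorem 1.** *Consider interval beliefs, and fix $m\geqslant1$.*

*(a) If $n=2$, exactly one prior $Q_m$ satisfies $\phi_{Q_m}(m,k,0)=\phi^*(m,k,0)$ for all integers $k\geqslant0$. It is the distribution of $X=1-(1-y_1)e^{-Z/m}$, where $Z\geqslant0$ is infinitely divisible with*

$$
\mathbb E\,e^{-sZ}=\exp\left(-\int_0^\infty(1-e^{-st})\frac{N(t)}{2\sinh(t/2)}\,dt\right).\tag{5}
$$

*Here $N$ is a non-negative continuous function, determined by $\int_0^\infty e^{-(s+1/2)t}N(t)\,dt=\psi(s)$.*

*(b) If $n\geqslant3$, then for every prior $Q$ there are infinitely many integers $k$ with $\phi_Q(m,k,0)\neq\phi^*(m,k,0)$.*

*Proof.* In Appendices B and C. ∎

**Corollary 1.** *Let $n=2$. Then $\phi_{Q_1}(m,k,0)\leqslant\phi^*(m,k,0)$ for all $m$ and $k$. Among priors with this property, $Q_1$ is the least pessimistic: any such prior $P$ has $\phi_P(m,k,0)\leqslant\phi_{Q_1}(m,k,0)$ for all $m$ and $k$. Moreover, for some $C_m>0$,*

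$$
Q_m(X\leqslant y_1+\delta)\sim C_m\,\delta^{w}\qquad\text{as }\delta\downarrow0.\tag{6}
$$

*Proof.* In Appendix D. ∎

When exact replacement fails, approximate replacement is still possible, with a constant that does not depend on the beliefs.

**Theorem 2.** *Let $\mathcal C$ be any collection of priors, and fix $m\geqslant1$ and $r\geqslant0$. Suppose that $\phi_j:=\phi^*(m,jm,r)\in(0,1)$ for all $j$ and, if $r\geqslant1$, that $\sup_j\phi_j<1$. Then some prior $Q$ satisfies*

$$
\phi_j^{\,4}\leqslant\phi_Q(m,jm,r)\leqslant\phi_j\qquad\text{for all }j\geqslant0.\tag{7}
$$

*In particular, $1-\phi_j\leqslant1-\phi_Q(m,jm,r)\leqslant4(1-\phi_j)$. Neither statement holds for all collections if 4 is replaced by a number less than 2.*

*Proof.* In Appendix E. ∎

Interval beliefs meet these hypotheses when $r=0$, and when $r\geqslant1$ and $n\geqslant3$. The dependence of $Q$ on $r$ cannot be removed.

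**Proposition 2.** *Consider interval beliefs, and fix $m\geqslant1$. If $\theta\in(0,1)$ lies in the support of a prior $Q$, then*

$$
\liminf\big(\phi_Q(m,k,r)-\phi^*(m,k,r)\big)>0\qquad\text{as }r+k\to\infty\text{ with }\tfrac{r}{r+k}\to\theta.
$$

*Proof.* In Appendix F. ∎

## 3 Discussion

### 3.1 Conservative Assessments as Bayesian Inference

Consider an assessor whose only belief is "the *pfd* is at most $y_1$, with probability $p_1$". While no failures occur, Theorem 1(a) says that this assessor's claims about the next $m$ demands are those of an ordinary Bayesian. That Bayesian holds very different beliefs: by (6), $Q_m$ gives $I_1$ probability zero, however large $p_1$ is. So $Q_m$ is a device for producing the assessor's claims, and should not be read as a description of the evidence.

Salako and Muhammad (2025) describe conservatism as relative. Our results separate the things it is relative to. For any prior,

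$$
\phi_P(m,k,r)=\prod_{i<m}\phi_P(1,k+i,r).\tag{8}
$$

So a prior that is conservative for $m=1$ and all $k$ is conservative for every $m$. Dependence on $k$ and $m$ can therefore be removed: optimally in Corollary 1, and within a factor of 4 for next-demand claims in Theorem 2. Dependence on $r$ is unavoidable, by Proposition 2.

Multiplying one-step worst cases, as in (3), is the recursive use of multiple priors studied by Epstein and Schneider (2003). It defines a law for the time to first failure, but usually not one that arises from a Bernoulli model. Theorem 1 says when it does.

### 3.2 Properties of the Equivalent Prior

The law of $Z$ depends only on $p_1$. The horizon $m$ enters $Q_m$ as a scale, so no prior is exact for two different horizons. The construction works for real $k$ and $m$, and so also covers a Poisson failure process with rate $-\log(1-X)$.

One might attribute Theorem 1(b) to the attractor $y_*$ of Salako and Muhammad (2025) crossing interval endpoints as $k$ grows. However, the attractor eventually stays in $I_2$, and the obstruction persists. The conservative value has complex branch points in $k$ arbitrarily far to the right, whereas a Bayesian's prediction is a ratio of Laplace transforms and has none.

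By (4), $e^{-\psi(s)}$ is a value of the Fuss–Catalan generating function of order $s+1$. Liu and Pego (2016) study these functions by Pick-function methods, with the order fixed. We use a related representation, but our variable is the order. For $p_1\geqslant1/2$ the representation makes $N\geqslant0$ evident. For $p_1<1/2$ it contains an oscillating term, which we control by an explicit estimate. The final passage from $\psi$ to (5) is a standard way to build moment sequences from products (cf. Berg and Durán 2004).

Theorem 2 rests on approximating a log-convex sequence by a moment sequence within a factor of 2. Constant-factor approximation of this kind goes back to Erdős and Kővári (1956). Our proof borrows two ideas from potential theory: Kishi's (1963) existence theorem for non-symmetric kernels, and Ugaheri's (1950) maximum principle.

### 3.3 Practical Applications and Implications

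The exponent $w$ converts a partial belief into a familiar quantity. By (4), $s\psi(s)\to w$, so for $n=2$ and fixed $m$,

$$
\phi^*(m,k,0)=(1-y_1)^m\exp\big(-(w+o(1))\,m/k\big)\qquad\text{as }k\to\infty.\tag{9}
$$

This is the behavior of a Beta prior on $[y_1,1]$ whose first shape parameter is $w$. Table 1 gives some values. For instance, a conservative assessor with confidence $1/(1+e^2)\approx0.119$ in fault-freeness eventually makes the same claims, to first order, as a Bayesian with a uniform prior.

| $p_1$ | 0.99 | 0.9 | 0.5 | 0.309 | 0.119 | 0.01 | $2\times10^{-5}$ | $10^{-5}$ |
|---|---|---|---|---|---|---|---|---|
| $w$ | 0.0037 | 0.039 | 0.28 | 0.50 | 1.00 | 2.63 | 7.77 | 8.39 |

*Table 1: The exponent of the equivalent prior, rounded.*

This helps explain a comparison in Table 1 of Salako and Muhammad (2025). To claim reliability $1-0.009895$ over 46 demands, the uniform prior of Littlewood and Wright (1997) needs 4602 successes. Three-interval specifications of that prior need 39294 when $y_2=2\times10^{-5}$, and 40440 when $y_2=10^{-5}$. Merging their first two intervals gives the last two columns above, and the leading term of (9) then gives about 39600 and 40700. In effect, specifying the uniform prior this coarsely raises its shape parameter from 1 to about 8.

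With $m=1$, Theorem 2 concerns the posterior expected *pfd*. An assessor whose risk model accepts only one prior can supply one that never understates the worst-case expected *pfd* during failure-free operation. It overstates it by at most a factor of 4, whatever form the original beliefs take.

### 3.4 Limitations and Future Work

We have not found the best constant in Theorem 2, which lies between 2 and 4. The collections used for the lower bound are not interval beliefs, for which a smaller constant might hold. When $m>1$, the theorem covers only evidence counted in whole blocks of $m$ successes.

Theorem 1 concerns $r=0$. Exact replacement for a fixed $r\geqslant1$ is left open. Our priors are also built for predictions of failure-free operation, and we do not claim that they are conservative for other quantities, such as credible bounds on the *pfd*.

---

# SUPPLEMENTARY MATERIAL

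- **Appendix A:** the sequences of claims that collections produce (Proposition 1).
- **Appendix B:** the equivalent prior for two intervals (Theorem 1(a)).
- **Appendix C:** non-existence for three or more intervals (Theorem 1(b)).
- **Appendix D:** optimality and shape of the equivalent prior (Corollary 1).
- **Appendix E:** replacement within a factor of 4 (Theorem 2).
- **Appendix F:** unboundedly many failures (Proposition 2).

## A Proof of Proposition 1

Let $U=(1-X)^m$. For one prior, put $M_j=\mathbb E[X^rU^j]$, so that its predictions are $\phi_j=M_{j+1}/M_j$. By the Cauchy–Schwarz inequality, $M_j-M_{j+1}=\mathbb E[X^rU^j(1-U)]$ is log-convex. Equivalently,

$$
\frac{(1-\phi_j)^2}{\phi_j}\leqslant\frac{1-\phi_{j-1}}{\phi_{j-1}}\,(1-\phi_{j+1}).
$$

Each side is continuous and non-increasing in its arguments. Replace $\phi_{j\pm1}$ by their infima over the collection, then take the supremum of the left side. The inequality thus holds for the infima, which proves necessity.

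Conversely, let $f$ be log-convex. The ratios $\rho_j=f_{j+1}/f_j$ are non-decreasing, and they are less than 1 because $\sum f_j\leqslant1$. Fix $i$, and note that $S_i\geqslant\sum_{j\geqslant i}f_j\geqslant f_i/(1-\rho_i)$. Let $P_i$ be the prior proportional to mass $f_i\rho_i^{-i}/(1-\rho_i)$ at $U=\rho_i$ and mass $S_i-f_i/(1-\rho_i)$ at $U=1$.

Put $z_j=1/(1-\phi_j)$ and $\tilde z_j=1/(1-\phi_{P_i}(m,jm,0))$. Then

$$
z_j=1+\rho_jz_{j+1},\qquad\tilde z_j=1+\rho_i\tilde z_{j+1},\qquad \tilde z_i=z_i.
$$

Since $\rho_j$ is non-decreasing, induction upwards and downwards from $i$ gives $z_j\leqslant\tilde z_j$ for all $j$. So $\phi_{P_i}(m,jm,0)\geqslant\phi_j$, with equality at $j=i$. The collection $\{P_0,P_1,\dots\}$ has the required infima. ∎

## B Proof of Theorem 1(a)

The proof has five steps:

- **step I** reduces the optimization to equation (4);
- **step II** continues $\psi$ to a slit half-plane;
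- **step III** expresses $N$ through the boundary values of $\psi$;
- **step IV** proves $N\geqslant0$;
- **step V** constructs the prior.

**Step I.** In this step $n\geqslant2$ is arbitrary. Put $s=k/m$ and $U=((1-X)/(1-y_1))^m$. Then

$$
\phi^*(m,k,0)=(1-y_1)^m\phi(s),\qquad \phi(s):=\inf_{\mathcal C}\frac{\mathbb E\,U^{s+1}}{\mathbb E\,U^s}.
$$

Let $u_i$ be the value of $U$ at $X=y_{i-1}$. The closure of $I_i$ becomes $[u_{i+1},u_i]$, with $u_2=1$ and $u_{n+1}=0$. We use Dinkelbach's (1967) criterion, as Salako and Muhammad (2025, 2026) do. For any $\varphi$,

$$
\inf_{\mathcal C}\ \mathbb E[U^s(U-\varphi)]=\sum_ip_i\min_{[u_{i+1},u_i]}u^s(u-\varphi).
$$

Since $\mathbb E\,U^s\geqslant p_1$, a number $\varphi$ that makes this sum zero equals $\phi(s)$.

Let $s>0$ and $0<\varphi<1$. The function $u^s(u-\varphi)$ decreases up to $u_*=s\varphi/(s+1)<1$ and increases afterwards. Hence $\varphi=\phi(s)$ whenever $u_*\geqslant u_3$ and

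$$
p_1(1-\varphi)+\sum_{i\geqslant3}p_iu_i^s(u_i-\varphi)=p_2\frac{s^s}{(s+1)^{s+1}}\varphi^{s+1}.\tag{10}
$$

For $n=2$ we have $u_3=0$ and the sum is empty, so $\phi(s)=e^{-\psi(s)}$. Equation (4) gives $\psi\leqslant\log(1+c)$ and $\psi(0+)=\log(1+c)$. Thus $\phi(0)=p_1=e^{-\psi(0+)}$ as well.

**Step II.** Write $L=\log c$ and $\kappa=s+\frac12$, and regard $\psi$ as a function of $\kappa$. Let $H$ be the open right half-plane, and $\Omega=H\setminus(0,\frac12]$. With principal logarithms, (4) says that $z=\psi$ solves

$$
F_\kappa(z):=(\kappa+\tfrac12)z+\log(1-e^{-z})=L+s\log s-(s+1)\log(s+1)=:b(\kappa).\tag{11}
$$

By a *root* we mean a solution $z\in\bar H\setminus2\pi i\mathbb Z$. The function $b$ is holomorphic on $\Omega$. We extend it by continuity from the open first quadrant to the closed one. For $y\geqslant0$, put $R=(\frac14+y^2)^{1/2}$ and $\theta=\arctan2y$. At $\kappa=iy$ we have $s+1=Re^{i\theta}$ and $s=Re^{i(\pi-\theta)}$, so

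$$
b(iy)=L-\log R-y(\pi-2\theta)-i\pi/2.\tag{12}
$$

In the open quadrant, $b'=\log s-\log(s+1)$ has positive imaginary part, and $\operatorname{Im}b\to0$ along horizontal lines as $\operatorname{Re}\kappa\to\infty$. So $-\pi/2<\operatorname{Im}b<0$ there. By symmetry, $|\operatorname{Im}b|<\pi/2$ on $\Omega$.

We need three facts about roots.

1. *If $\operatorname{Re}\kappa\geqslant0$, a root in $H$ is simple and is the only root.* The derivative $F_\kappa'(z)=\kappa+\frac12\coth(z/2)$ has positive real part on $H$. Its average along a segment joining two roots, one of them in $H$, therefore cannot vanish.

2. *Roots stay bounded when $\kappa$ does, and limits of roots are roots.* If $\operatorname{Re}z\geqslant1$, then $|\log(1-e^{-z})|\leqslant1$, so $|z|\leqslant2(|b|+1)$. If $\operatorname{Re}z\leqslant1$, the imaginary part of (11) gives $\frac12|\operatorname{Im}z|\leqslant|\kappa|+|b|+\pi/2$. A limit cannot lie in $2\pi i\mathbb Z$, where $\operatorname{Re}F_\kappa\to-\infty$.

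3. *For $\kappa\in\Omega$, no root is purely imaginary.* For $\chi>0$ we have $\arg(1-e^{i\chi})\leqslant(\chi-\pi)/2$. Hence $\operatorname{Im}F_\kappa(-i\chi)<-\pi/2$, and similarly $\operatorname{Im}F_\kappa(i\chi)>\pi/2$.

The set of $\kappa\in\Omega$ that have a root in $H$ contains $(\frac12,\infty)$. It is open by fact 1 and the implicit function theorem, and closed in $\Omega$ by facts 2 and 3. So $\psi$ extends holomorphically to $\Omega$, with $\operatorname{Re}\psi>0$.

In the open quadrant we also have $\operatorname{Im}\psi<0$. This is because $\operatorname{Im}F_\kappa(z)$ is positive for real $z>0$ and increases with $\operatorname{Im}z$, while $\operatorname{Im}b<0$.

**Step III.** For $y\geqslant0$, let $a(y)$ be the real part of the root in $H$ at $\kappa=iy$, or 0 if there is no such root. By facts 1 and 2, $\operatorname{Re}\psi\to a(y)$ as $\kappa\to iy$ from the open quadrant, in any manner. Hence $a$ is continuous. It has two further properties.

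*First, $a(y)=0$ when $y\geqslant L/(2\pi)$.* For $0<\chi<2\pi$,

$$
F_{iy}(-i\chi)=y\chi+\log(2\sin(\chi/2))-i\pi/2.
$$

The real part tends to $-\infty$ as $\chi\downarrow0$. At $\chi=\pi+2\theta$ it equals $\operatorname{Re}b(iy)+2\pi y-L$. So there is a purely imaginary root when $2\pi y\geqslant L$, and fact 1 excludes a root in $H$.

*Second, $a$ is non-increasing.* Where $y>0$ and $a(y)>0$, write the root as $z=a-i\chi$, with $\chi\geqslant0$. Put $\chi_1=\chi+\pi-2\theta>\chi$. Since $b'(iy)=i(\pi-2\theta)$, differentiating (11) gives

$$
\frac{dz}{dy}=-\frac{\chi_1+ia}{F'},\qquad F'=iy+\frac{\sinh a+i\sin\chi}{2(\cosh a-\cos\chi)}.
$$

Therefore

$$
-|F'|^2a'(y)=ay+\frac{\chi_1\sinh a+a\sin\chi}{2(\cosh a-\cos\chi)}>0,
$$

because $\chi_1>|\sin\chi|$ and $\sinh a>a$. A continuous non-negative function that decreases wherever it is positive is non-increasing.

We now use the Stieltjes representation theorem (Schilling et al. 2012, Chapters 6–7). Suppose $G$ is holomorphic on $\mathbb C\setminus(-\infty,0]$, is non-negative on $(0,\infty)$, tends to 0 at $+\infty$, and has $\operatorname{Im}G\leqslant0$ in the upper half-plane. Then $G(v)=\int_{[0,\infty)}(v+\tau)^{-1}\mu(d\tau)$, where $\mu$ is the vague limit of $-\pi^{-1}\operatorname{Im}G(-\tau+i\varepsilon)\,d\tau$ as $\varepsilon\downarrow0$. The boundary values $G(-\tau+i0)$ exist almost everywhere.

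The map $v=\kappa^2-\frac14$ takes $\Omega$ conformally onto $\mathbb C\setminus(-\infty,0]$, and takes the quadrant onto the upper half-plane. By Steps I and II, $G(v)=\psi/\kappa$ satisfies the hypotheses. By fact 2, $|G(-\tau+i\varepsilon)|=O(|\tau-\frac14|^{-1/2})$ for bounded $\tau$ and $\varepsilon$. Dominated convergence then shows that $\mu$ has density $-\pi^{-1}\operatorname{Im}G(-\tau+i0)$.

For almost every $x\in(0,\frac12)$, let $\chi(x)\geqslant0$ be minus the imaginary part of the resulting boundary value of $\psi$ at $\kappa=x$. Substituting $\tau=\frac14-x^2$ and $\tau=\frac14+y^2$ gives

$$
\psi=\frac2\pi\int_0^{1/2}\frac{\kappa\,\chi(x)}{\kappa^2-x^2}\,dx+\frac2\pi\int_0^\infty\frac{\kappa\,a(y)}{\kappa^2+y^2}\,dy.
$$

So $\psi=\int_0^\infty e^{-\kappa t}N(t)\,dt$ for $\kappa>\frac12$, where $N=N_1+N_2$ and

$$
N_1(t)=\frac2\pi\int_0^{1/2}\chi(x)\cosh(xt)\,dx,\qquad N_2(t)=\frac2\pi\int_0^\infty a(y)\cos(yt)\,dy.\tag{13}
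$$

Both are smooth, since $\chi$ is bounded and $a$ has compact support.

**Step IV.** Clearly $N_1\geqslant0$. If $c\leqslant1$, then $a\equiv0$ and we are done. So let $c>1$ and $t>0$. For $\alpha>0$, let $Y(\alpha)$ be the length of the interval $\{y\geqslant0:a(y)>\alpha\}$. By Fubini's theorem,

$$
N_2(t)=\frac2\pi\int_0^\infty\frac{\sin(tY(\alpha))}{t}\,d\alpha.\tag{14}
$$

Since $Y\leqslant L/(2\pi)$, this is non-negative when $tL\leqslant2\pi^2$. We may therefore assume

$$
tL>2\pi^2.\tag{15}
$$

*(i) A lower bound for $N_1$.* Let $z$ be the boundary value of $\psi$ at $\kappa=x$. Put $\xi=\frac12-x$, $\chi=\chi(x)$ and $\beta=-\arg(1-e^{-z})\in(-\frac\pi2,\frac\pi2)$. Here $\operatorname{Re}b\geqslant L$ and $\operatorname{Im}b=-\pi\xi$, so (11) gives

$$
|1-e^{-z}|\geqslant c\,|e^{-z}|,\qquad(1-\xi)\chi+\beta=\pi\xi.
$$

If $\chi\leqslant\pi/2$, then

$$
\sin\beta=\frac{|e^{-z}|\sin\chi}{|1-e^{-z}|}\leqslant\frac{\sin\chi}{c}\leqslant\sin\frac\chi c.
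$$

Thus $\beta\leqslant\chi/c$, and so $\chi\geqslant\pi\xi c/(1+c)=\pi p_2\xi$. This last bound is trivial if $\chi>\pi/2$. Inserting it in (13),

$$
N_1(t)\geqslant2p_2\,\frac{\cosh(t/2)-1}{t^2}.\tag{16}
$$

*(ii) A comparison function for $N_2$.* Let $B(y)=\operatorname{Re}b(iy)-\pi y$. By (12), $B(0)=\log2c$ and $B'=-(2\pi-2\theta)$. So $B$ is convex, with $-2\pi\leqslant B'<-\pi$. Its zero $d$ satisfies $d>L/(2\pi)>\pi/t$.

Put $a_0=B^+/(2R^2)$, where $B^+$ is the positive part. This function is continuous and non-increasing. Define $N_0$ and $Y_0$ from $a_0$ just as $N_2$ and $Y$ are defined from $a$. Then

$$
N_0(t)=\frac1{2\pi}\int_{\mathbb R}\frac{B^+(|y|)}{\frac14+y^2}\,e^{-iyt}\,dy.
$$

The function $(\frac14+y^2)^{-1}$ is the Fourier transform of $e^{-|\tau|/2}$, and $\pi(d-|y|)^+$ is that of $(1-\cos(\tau d))/\tau^2$. The remainder $B^+(|y|)-\pi(d-|y|)^+$ is even, continuous, convex on $[0,\infty)$ and eventually zero. By Pólya's criterion (Feller 1971, Chapter XV), it is the Fourier transform of a finite positive measure. Writing $N_0$ as a convolution and discarding that measure,

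$$
N_0(t)\geqslant e^{-t/2}\int_{-t}^te^{\tau/2}\,\frac{1-\cos(\tau d)}{\tau^2}\,d\tau\geqslant2d\,e^{-t/2}\int_0^\pi\frac{1-\cos v}{v^2}\,dv\geqslant\frac{7e^{-t/2}}{t}.\tag{17}
$$

The last step uses $(1-\cos v)/v^2\geqslant\frac12-\frac{v^2}{24}$ and $\pi^2-\pi^4/36>7$.

*(iii) The comparison error.* Let $\ell(\alpha)=-\log(1-e^{-\alpha})$, so that $|\log(1-e^{-z})|\leqslant\ell(\operatorname{Re}z)$ on $H$. At $\kappa=iy$, divide (11) by $\frac12+iy$ and take real parts. Wherever $a(y)>0$, this gives

$$
|2R^2a(y)-B(y)|\leqslant2R\,\ell(a(y))\leqslant(1+2y)\,\ell(a(y)).\tag{18}
$$

Fix $\alpha>0$ and put $\Gamma(y)=2R^2\alpha-B(y)$. Since $\Gamma'\geqslant4\alpha y+\pi$,

$$
|\Gamma(Y)-\Gamma(Y_0)|\geqslant(2\alpha Y+\pi)\,|Y-Y_0|.
$$

The left side is at most $(1+2Y)\ell(\alpha)$, as the following cases show.

- If $Y>Y_0$, then $a(Y)=\alpha$ and $\Gamma(Y_0)\geqslant0$, so (18) applies.
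- If $0<Y<Y_0$, then $a(Y)=\alpha$ and $\Gamma(Y_0)=0$, so (18) applies again.
- If $0=Y<Y_0$, then $a(0)\leqslant\alpha$ and $\Gamma(Y_0)=0$. At $\kappa=0$, (11) gives $c=|\sinh(z/2)|\leqslant\cosh(\alpha/2)$. Hence $-\Gamma(0)=\log2c-\alpha/2\leqslant\log(1+e^{-\alpha})\leqslant\ell(\alpha)$.

It follows that $|Y-Y_0|\leqslant\ell(\alpha)/\min(\alpha,2)$. For $\alpha\geqslant1$ we have $\ell(\alpha)\leqslant\ell(1)e^{1-\alpha}$ and $1/\min(\alpha,2)\leqslant\frac12(1+(2-\alpha)^+)$. So

$$
\int_1^\infty|Y-Y_0|\,d\alpha\leqslant\ell(1)\,\frac{1+e^{-1}}2<0.314<\frac\pi{10}.
$$

Now compare (14) with its analogue for $N_0$. The integrands differ by at most $2/t$ for $\alpha\leqslant1$, and by at most $|Y-Y_0|$ for $\alpha>1$. Therefore

$$
N_2(t)\geqslant N_0(t)-\frac4{\pi t}-\frac15.\tag{19}
$$

*(iv) Combining the bounds.* If $t\geqslant8$, then (16) and $p_2>\frac12$ give $N_1(t)\geqslant(\cosh4-1)/64>0.41$. By (17) and (19), $N_2(t)>-0.36$. So $N(t)>0$.

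If $t\leqslant8$, then (15) gives $L>\pi^2/4$, so $p_2>0.92$. Using $2(\cosh(t/2)-1)/t\geqslant t/4+t^3/192$ with (16), (17) and (19),

$$
tN(t)\geqslant g(t)-\frac4\pi,\qquad g(t):=7e^{-t/2}+0.03\,t+0.0047\,t^3.
$$

The function $g$ is convex on $[0,8]$, with $g(4.675)>1.296$ and $|g'(4.675)|<0.001$. It lies above this tangent, so $g>1.29>4/\pi$ on $[0,8]$. Again $N(t)>0$.

**Step V.** The function $\nu(t)=e^{-t/2}N(t)$ is continuous and non-negative, with integral $\psi(0+)<\infty$. So

$$
\frac{N(t)}{2\sinh(t/2)}=\frac{\nu(t)}{1-e^{-t}}
$$

is integrable against $\min(t,1)$. By the Lévy–Khintchine formula, (5) defines a non-negative infinitely divisible variable $Z$. For $s\geqslant0$,

$$
\frac{\mathbb E\,e^{-(s+1)Z}}{\mathbb E\,e^{-sZ}}=\exp\left(-\int_0^\infty e^{-st}\nu(t)\,dt\right)=\phi(s).
$$

Taking $U=e^{-Z}$ in Step I gives the prior $Q_m$.

Finally, any prior with the stated property has $\mathbb E(1-X)^{jm}=\prod_{i<j}\phi^*(m,im,0)$ for all $j$. These moments determine the law of the bounded variable $(1-X)^m$, which proves uniqueness. ∎

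## C Proof of Theorem 1(b)

We keep the notation of Step I of Appendix B, and write $u_3=e^{-\lambda}$. Since $n\geqslant3$, we have $0<\lambda<\infty$. Step I below extends $\phi$ to a complex domain. Step II shows that a prior matching it at large integers matches it throughout that domain. Step III derives a contradiction.

**Step I.** In (10), put $\varphi=1-\omega/s$, $\eta=1/s$ and $\zeta_i=su_i^s$, and multiply by $s$:

$$
p_1\omega-\sum_{i\geqslant3}p_i\zeta_i(1-u_i-\eta\omega)-p_2\left(\frac{1-\eta\omega}{1+\eta}\right)^{1+1/\eta}=0.\tag{20}
$$

The left side is holomorphic in $(\omega,\eta,\zeta)$ for $|\eta|<1$ and $|\eta\omega|<1$, the power being $e^{-1-\omega}$ at $\eta=0$. At $(\eta,\zeta)=0$ it has the simple zero $\omega=w$.

By the implicit function theorem, there are $\delta>0$ and a disc $V_0$ centered at $w$ with the following property. Whenever $|\eta|$ and all $|\zeta_i|$ are less than $\delta$, (20) has exactly one solution in $V_0$. This solution is holomorphic in the parameters, is real when they are real, and equals $w+O(|\eta|+|\zeta|)$.

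For a large constant $K$, let

$$
D=\{s:\ \operatorname{Re}s>K,\ |se^{-\lambda s}|<\delta\}.
$$

This set is invariant under translation to the right. It is connected, since each of its points can be moved vertically to the real axis within it. On $D$ we obtain a bounded holomorphic solution

$$
\omega(s)=w+O\big(|s|^{-1}+|se^{-\lambda s}|\big).
$$

For large real $s$, the number $\varphi=1-\omega(s)/s$ lies in $(0,1)$ and has $u_*>u_3$. Hence $\phi(s)=1-\omega(s)/s$ for such $s$.

**Step II.** Suppose a prior $Q$ agrees with $\phi^*$ for all large integers $k$. Put $M(s)=\mathbb E_QU^s$. Then $M(j+1)/M(j)=\phi(j)<1$ for large integers $j$, which forces $U\leqslant1$ almost surely. So $M$ is bounded and holomorphic on $\operatorname{Re}s>0$, and

$$
\omega_Q(s):=s\left(1-\frac{M(s+1)}{M(s)}\right)
$$

is meromorphic there.

On $D$, put $q(s)=(1-\omega(s)/s)(1+1/s)^w$. By Step I, $q(s)=1+O(|s|^{-2}+|e^{-\lambda s}|)$. So, for $K$ large,

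$$
\tilde M(s)=s^{-w}\prod_{j\geqslant0}q(s+j)^{-1}
$$

is bounded, holomorphic and zero-free on $D$. It satisfies $\tilde M(s+1)/\tilde M(s)=1-\omega(s)/s$. Consequently, $M-C\tilde M$ vanishes at all large integers, for some $C\neq0$.

The map $z\mapsto z+\sqrt z$ takes some half-plane $\operatorname{Re}z>K'$ into $D$, because $\operatorname{Re}\sqrt z\geqslant\sqrt{|z|/2}$ there. Composing $M-C\tilde M$ with this map gives a bounded holomorphic function on a half-plane, with real zeros $z_j\sim j$. Since $\sum1/z_j=\infty$, these zeros violate the Blaschke condition, so the function is identically zero. Thus $M=C\tilde M$, and $\omega_Q(s)=\omega(s)$, throughout $D$.

**Step III.** We now solve (20) for $s$ in terms of $\omega$. Let

$$
T(\omega)=\frac{p_1\omega-p_2e^{-1-\omega}}{p_3(1-u_3)}.
$$

At $\omega_1=\log c-1+i\pi$ we have $T'(\omega_1)=0$ and $T(\omega_1)\neq0$. Since $T(w)=0$, we can choose $\omega_0\in V_0$ with $0<|T(\omega_0)|<\delta/2$. Join $\omega_0$ to $\omega_1$ by a simple polygonal arc that avoids the zeros of $T$. Take a thin connected neighborhood $V$ of the arc, such that $\tau=-\lambda^{-1}\log T$ has a holomorphic branch near $\bar V$. This branch is non-constant, and $\tau'(\omega_1)=0$.

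Put $h_j=(2\pi j+\pi/2)/\lambda$ and $s_j=\lambda^{-1}\log h_j+ih_j$. Then

$$
\operatorname{Re}s_j\to\infty,\qquad s_ju_3^{s_j}\to1,\qquad s_ju_l^{s_j}\to0\quad(3<l\leqslant n).
$$

With $s=s_j+\sigma$, the left side of (20) therefore converges to $p_3(1-u_3)(T(\omega)-e^{-\lambda\sigma})$, locally uniformly in $(\omega,\sigma)$. In the disc $|\sigma-\tau(\omega)|\leqslant1/\lambda$, this limit has just one zero, which is simple and lies at the center. By Rouché's theorem, for large $j$ and all $\omega\in V$, (20) has exactly one solution $\sigma=\tau_j(\omega)$ in that disc. The functions $\tau_j$ are holomorphic and converge uniformly to $\tau$ on $V$.

For $\omega$ near $\omega_0$ and $j$ large, the point $s=s_j+\tau_j(\omega)$ lies in $D$, because $|se^{-\lambda s}|\to|T(\omega)|<\delta$. Uniqueness in Step I, together with Step II, then gives

$$
\omega_Q(s_j+\tau_j(\omega))=\omega.
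$$

For large $j$ the left side is meromorphic on all of $V$, so this identity holds on $V$. Hence $\tau_j$ is injective on $V$. By Hurwitz's theorem, its non-constant limit $\tau$ is injective too. This contradicts $\tau'(\omega_1)=0$. ∎

## D Proof of Corollary 1

Apply (8) with $r=0$. For a feasible $P$, each factor is at least $\phi^*(1,k+i,0)=\phi_{Q_1}(1,k+i,0)$. Taking the infimum over $P$ gives $\phi^*\geqslant\phi_{Q_1}$. If instead $P$ is conservative for all $m$ and $k$, each factor is at most this value, so $\phi_P\leqslant\phi_{Q_1}$.

Next, $s\psi(s)\to N(0)$ as $s\to\infty$. Multiplying the second equation in (4) by $s$ and passing to the limit gives $N(0)e^{N(0)}=c/e$, so $N(0)=w$. Since $N$ is smooth and $\nu$ is integrable, the function

$$
\frac{N(t)}{2\sinh(t/2)}-\frac{we^{-t}}t
$$

is integrable on $(0,\infty)$. Also $\int_0^\infty(1-e^{-st})e^{-t}t^{-1}dt=\log(1+s)$. So (5) gives $\mathbb E\,e^{-sZ}\sim Cs^{-w}$ for some $C>0$. Karamata's Tauberian theorem (Feller 1971, Section XIII.5) yields $\mathbb P(Z\leqslant z)\sim Cz^w/\Gamma(1+w)$ as $z\downarrow0$. Since $X-y_1\sim(1-y_1)Z/m$ for small $Z$, (6) follows. ∎

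## E Proof of Theorem 2

Define $S_j$ and $f_j$ by (3). By Proposition 1, the ratios $\rho_j=f_{j+1}/f_j$ are non-decreasing. They are less than 1 because $f$ is summable.

**Lemma 1.** *Some finite measure $\mu$ on $[\rho_0,\sup_j\rho_j]$ has moments $\mu_j$ satisfying $f_j\leqslant\mu_j\leqslant2f_j$ for all $j\geqslant0$.*

*Proof.* Fix $J$, and put $K_{ij}=f_i\rho_i^{\,j-i}/f_j$ for $0\leqslant i,j\leqslant J$. Then $K_{ii}=1$ and $K_{i,j+1}/K_{ij}=\rho_i/\rho_j$. So $K_{ij}$ does not increase as $j$ moves away from $i$.

By Brouwer's fixed-point theorem, there is $\beta\in[0,1]^{J+1}$ with

$$
\beta_j=\Big(1-\sum_{i\neq j}\beta_iK_{ij}\Big)^+\qquad(0\leqslant j\leqslant J).
$$

Thus $A_j:=\sum_i\beta_iK_{ij}\geqslant1$, with equality whenever $\beta_j>0$.

Given $j$, let $l$ be the largest index with $l\leqslant j$ and $\beta_l>0$. Then

$$
\sum_{i\leqslant j}\beta_iK_{ij}\leqslant\sum_{i\leqslant l}\beta_iK_{il}\leqslant A_l=1.
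$$

If there is no such $l$, the sum is zero. The sum over $i>j$ is at most 1 by the symmetric argument. So $A_j\leqslant2$.

The measure with masses $\beta_if_i\rho_i^{-i}$ at the points $\rho_i$ has $j$-th moment $f_jA_j$ for $j\leqslant J$. In particular, its total mass is at most $2f_0$. A weak subsequential limit as $J\to\infty$ is the required $\mu$. ∎

**Step I (constructing the prior).** Since $f_j\to0$, we have $\mu(\{1\})=0$. Let $S_\infty=\lim S_j$. The measure $\mu'=(1-u)^{-1}\mu(du)+S_\infty\delta_1$ has moments

$$
M_j=S_\infty+\sum_{i\geqslant j}\mu_i\in[S_j,2S_j].
$$

Put $o_j=f_j/S_{j+1}=1/\phi_j-1$. Since $M_j/M_{j+1}=1+\mu_j/M_{j+1}$,

$$
(1+o_j)^{1/2}\leqslant1+\tfrac12o_j\leqslant\frac{M_j}{M_{j+1}}\leqslant1+2o_j\leqslant(1+o_j)^2.
$$

That is, $\phi_j^2\leqslant M_{j+1}/M_j\leqslant\phi_j^{1/2}$. Let $U$ be the product of two independent variables with law $\mu'/M_0$. Then

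$$
\frac{\mathbb E\,U^{j+1}}{\mathbb E\,U^j}=\left(\frac{M_{j+1}}{M_j}\right)^2\in[\phi_j^4,\phi_j].
$$

For $r=0$, the law of $X=1-U^{1/m}$ therefore satisfies (7).

For $r\geqslant1$, put $\bar\phi=\sup_j\phi_j<1$. Then $f_j\leqslant S_j\leqslant\bar\phi^{\,j}$, so $S_\infty=0$ and $\sup_j\rho_j\leqslant\bar\phi$. Hence $X$ is bounded away from 0. Reweighting its law by $x^{-r}$ and normalizing gives a prior that satisfies (7). The bound on failure probabilities follows from $1-\phi^4\leqslant4(1-\phi)$.

**Step II (no constant below 2).** Since $1-\phi^C\leqslant C(1-\phi)$ for $C\geqslant1$, it suffices to treat the bound on failure probabilities. Suppose it holds for all collections with a constant $C$.

Take $r=0$, an integer $J\geqslant2$, and a small $\varepsilon>0$. Consider two priors for $U=(1-X)^m$. Under the first, $U=1-\varepsilon$. Under the second, $U=\frac12$ with probability $2^{J^2+1}\varepsilon$, and $U=1$ otherwise. For this collection,

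$$
\frac{1-\phi_j}{\varepsilon}\to g_j:=\max\big(1,2^{J^2-j}\big)\qquad\text{as }\varepsilon\downarrow0.
$$

Let $Q_\varepsilon$ be the law of $U$ under the replacing prior. Each of its moments tends to 1, and the measures $\varepsilon^{-1}(1-u)Q_\varepsilon(du)$ have bounded mass. A weak subsequential limit therefore has moments $\gamma_j\in[g_j,Cg_j]$.

Since every $\gamma_j\geqslant1$, this limit has mass at least 1 at $u=1$. So $\gamma_j-1$ is also a moment sequence. Hölder's inequality, at the indices $0$, $J^2-J$ and $J^2$, gives

$$
2^J-1\leqslant\big(C\,2^{J^2}\big)^{1/J}(C-1)^{1-1/J}.
$$

Dividing by $2^J$ and letting $J\to\infty$ gives $C\geqslant2$. ∎

## F Proof of Proposition 2

Let $\Lambda(x)=\theta\log x+(1-\theta)\log(1-x)$, which has its unique maximum at $\theta$. The likelihood $x^r(1-x)^k$ is unimodal, with mode tending to $\theta$. It equals $\exp((r+k)(\Lambda(x)+o(1)))$ uniformly on compact subsets of $(0,1)$.

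Its values outside any neighborhood of $\theta$ are therefore exponentially smaller than its values on some smaller neighborhood. The latter has positive $Q$-probability. So the posterior under $Q$ concentrates at $\theta$, and $\phi_Q\to(1-\theta)^m$.

Let $I_l$ be the interval containing the points just to the right of $\theta$. In every other interval, choose an interior point $x_i$, which necessarily differs from $\theta$. Then choose $x_l>\theta$ in $I_l$, so close to $\theta$ that $\Lambda(x_l)>\Lambda(x_i)$ for all $i\neq l$. The prior with masses $p_i$ at the points $x_i$ is feasible, and its posterior concentrates at $x_l$. Hence

$$
\limsup\phi^*\leqslant(1-x_l)^m<(1-\theta)^m=\lim\phi_Q.\qquad∎
$$
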